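\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Cexp}{\mathcal{C}_{\exp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{\bf The Limits of Exact Conic Formulations for Profit Maximization under Logit Choice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleywegt and Shao reformulated profit maximization over product attributes as an exponential cone program under the multinomial logit (MNL) model and, with extra conditions, under the nested logit (NL) model. We determine how far such reformulations can be extended. We consider conic programs in which the unit costs enter only the linear objective, and whose maximum is attained and equals the optimal profit for every cost vector. They may use any finite number of exponential cones and semialgebraic cones, including semidefinite cones. For every dissimilarity parameter $\gamma\neq1$, no such program exists for two equally price-sensitive products in one nest with a single price bound: a floor if $\gamma<1$, a ceiling if $\gamma>1$. None exists under the MNL model when two products with different sensitivities must have the same price. For $\gamma<1$ and no floors, all instances with sensitivity ratio at most $\kappa$ in each nest have such a program exactly when $\kappa<\kappa^*=(1+\sqrt\gamma)/(1-\sqrt\gamma)$. For fixed $\gamma$ and two products with free prices, the smallest program with exponential and semidefinite cones has size between $\Omega(L^{1/3})$ and $O(L)$ as $\kappa\uparrow\kappa^*$, where $L=\ln(1/(\kappa^*-\kappa))$. The lower bounds use no complexity assumption. They follow from one inequality, which limits how fast optimal prices can respond to costs when a conic formulation exists.
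\end{abstract}

%------------------------------------------------------------------------
\section{Introduction}

Suppose that a seller sets the prices, and perhaps other attributes, of several substitutable products. Under a logit choice model the expected profit is not concave in these decisions. Kleywegt and Shao (2021) showed that the problem can often be handed to a conic solver nevertheless. After a change of variables it becomes an exponential cone program in which the unit costs appear only in the objective.

Their results leave out several ordinary situations:
\begin{itemize}
\item A retailer sells two close substitutes, and the manufacturer of one imposes a minimum price.
\item An airline sells two fares in one nest, and demand for one is more price sensitive than demand for the other.
\item A firm must charge the same price for two products, or must keep one price below the other.
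\end{itemize}
In their MNL theorem, the attributes of different products are chosen separately. Their NL theorem has two further conditions. For nests with $\gamma\le1$, Condition~(i) asks that a certain system be solvable, and they verify it when the nest shares an attribute that is unbounded in both directions. For nests with $\gamma>1$, Condition~(ii) rules out price ceilings. One could hope to remove these restrictions with more auxiliary variables or with other cones.

In this paper, we show that the requirement of a common sensitivity can be relaxed up to an exact threshold, and that the other restrictions cannot be dropped. We call a conic program a \emph{conic formulation} if the costs enter only its objective, linearly, and its maximum equals the optimal profit for all costs. It may use exponential cones and arbitrary semialgebraic cones. Our results are as follows.
\begin{enumerate}
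\item Take two MNL products with otherwise free prices. With a common price, a conic formulation exists if and only if their sensitivities are equal. With ordered prices, one exists if and only if the dearer product is no more sensitive than the cheaper one (Theorem~\ref{thm:mnl}).
\item For two products in one nest with equal or nearly equal sensitivities, one floor ($\gamma<1$) or one ceiling ($\gamma>1$) rules out every conic formulation (Theorem~\ref{thm:bound}).
\item For $\gamma<1$ and no floors, a conic formulation exists whenever the sensitivities in each nest differ by a factor less than $\kappa^*=(1+\sqrt\gamma)/(1-\sqrt\gamma)$, with any number of attributes (Theorem~\ref{thm:positive}). With free prices, there is none for two products at ratio $\kappa^*$, and none for an open set of three-product instances beyond it (Theorem~\ref{thm:ratio}).
\item For fixed $\gamma<1$ and two products with free prices and ratio $\kappa\uparrow\kappa^*$, the smallest formulation with exponential and semidefinite cones has size $(\ln\frac1{\kappa^*-\kappa})^{\Theta(1)}$. The exponent lies between $1/3$ and $1$ (Theorems~\ref{thm:ratio} and~\ref{thm:positive}).
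\end{enumerate}

Nonconvexity alone does not explain these results. The optimal profit depends only on the closed convex hull of the achievable pairs of market shares and revenue, and a formulation is free to describe that hull. Nor are they hardness results: the instances have two or three variables and are easy to solve numerically. The obstacle is that, at certain costs, optimal prices respond to costs with infinite slope. Theorem~\ref{thm:main} shows that a conic formulation cannot reproduce this, and that it must be large to come close.

Section~\ref{sec:lit} reviews earlier work, Section~\ref{sec:main} states the results, and Section~\ref{sec:remarks} gives an example and some consequences. The proofs are in the appendix.

%------------------------------------------------------------------------
\section{Related Literature}
\label{sec:lit}

Our question connects pricing under choice models with the theory of extended formulations.

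\emph{\underline{Convex Reformulations}:} Song and Xue (2007) and Dong et al.\ (2009) proved that MNL profit is concave in market shares. Li and Huh (2011) did so for the NL model with $\gamma\le1$ and one sensitivity per nest, and Zhang et al.\ (2018) for generalized extreme value models with one sensitivity. Keller et al.\ (2014) wrote price constraints in terms of market shares. The closest work is Kleywegt and Shao (2021). We use their model, and our positive result for $\gamma\ge1$ is theirs.

\emph{\underline{Methods without Convexity}:} Gallego and Wang (2014) reduced unconstrained NL pricing to a scalar problem. For $\gamma<1$ they showed that it is unimodal when the sensitivity ratio is at most $1/(1-\gamma)$. We use their adjusted markup condition to build examples. Rayfield et al.\ (2015) gave an approximation scheme under price bounds, and Davis et al.\ (2017) treated ordered prices on a grid. Pham and Mai (2026) reformulated NL pricing with price intervals and unequal sensitivities using exponential cones and one nonconvex bilinear constraint per nest, plus one more. Theorem~\ref{thm:bound} shows that price bounds can exclude a purely conic formulation in our sense. Zhu et al.\ (2026) proved NP-hardness for mixed logit pricing on a grid.

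\emph{\underline{Obstructions to Conic Lifts}:} Gouveia et al.\ (2013) characterized conic lifts by pairing primal and dual solutions, and our proof starts from the same pairing. Fawzi (2019), Averkov (2019) and Saunderson (2020) excluded lifts over products of small cones. Saunderson's result covers exponential cones, but it needs a bound on the length of chains of faces, so it does not allow semidefinite cones of arbitrary order. Scheiderer (2018) excluded semidefinite lifts of certain semialgebraic sets. Fawzi et al.\ (2022) survey the area.

Our lower bounds adapt the argument by Lie derivatives and residues with which Ax (1971) proved the functional form of Schanuel's conjecture. Making such arguments effective through degree bounds is an idea found in Hrushovski and Pillay (2000), Bombieri et al.\ (2007) and Binyamini (2017). Our upper bound takes repeated square roots, a device that Fawzi et al.\ (2019) used to approximate the logarithm.

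%------------------------------------------------------------------------
\section{Conic Formulations of Attribute Optimization}
\label{sec:main}

The set $\cJ$ of $J$ products is partitioned into nests $\cJ_i$ with dissimilarity parameters $\gamma_i>0$. Put $c_i:=1/\gamma_i-1$. Product $j$ has attributes $x_{jk}$, $k\in\cK_j$, measured in units of disutility. Its margin is $\sum_k\phi_kx_{jk}-\psi_j$, where $\phi_k>0$ and $\psi_j\in\R$ is a cost parameter. Let
\[
s_j:=\sum_{k\in\cK_j}x_{jk},\qquad v_j:=e^{-s_j},\qquad V_i:=\sum_{j\in\cJ_i}v_j,\qquad
d_j:=\frac{v_jV_i^{\gamma_i-1}}{1+\sum_{i'}V_{i'}^{\gamma_{i'}}}\quad(j\in\cJ_i).
\]
The MNL model is the case $\gamma_i=1$. Given a nonempty polyhedron $X$ of attribute vectors, the static problem is
\begin{equation}
\Pi(\psi):=\sup_{x\in X}f_\psi(x),\qquad
f_\psi(x):=\sum_{j\in\cJ}\Big(\sum_{k\in\cK_j}\phi_kx_{jk}-\psi_j\Big)d_j .
\tag{\textsf{SP}}\label{SP}
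\end{equation}
An \emph{instance} consists of all the data except $\psi$. Write $p_i:=\sum_{j\in\cJ_i}d_j$ and $d_0:=1-\sum_ip_i$. The map from $s$ to $d$ is a bijection onto the open simplex, with inverse
\begin{equation}
s_j=\ln(d_0/d_j)+c_i\ln(d_0/p_i)\qquad(j\in\cJ_i).\label{inverse}
\end{equation}

Let $\Cexp$ be the closure of $\{(w_1,w_2,w_3):w_1,w_2>0,\ w_3\le w_2\ln(w_1/w_2)\}$. A \emph{conic formulation} of an instance is a program
\begin{equation}
\max_w\Big\{\ip{a_0}{w}-\sum_{j\in\cJ}\psi_j\ip{a_j}{w}\ :\ Aw=b,\ \ w\in\cC=\cC_0\times\Cexp^m\Big\}
\tag{\textsf{CP}}\label{CP}
\end{equation}
whose maximum is attained and equals $\Pi(\psi)$ for every $\psi\in\R^J$. Here $\cC_0$ is any closed convex semialgebraic cone. The data $A,b,a_0,\dots,a_J$ are real and may depend on the instance in any way, but not on $\psi$. The formulation is \emph{standard} if $\cC_0$ is a product of positive semidefinite cones, where order one gives linear inequalities. Its \emph{size} is $\dim\cC$. Power cones with arbitrary exponents add nothing, by \eqref{power} below. The static conic programs of Kleywegt and Shao (2021) have the form \ref{CP}.

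Our lower bounds need only \emph{pricing instances}, which have one nest and one attribute per product. For these we write $x_j,\phi_j,\gamma,c,V,p$. If product $j$ has price $y_j$ and utility $\alpha_j-\beta_jy_j$, then $x_j=\beta_jy_j-\alpha_j$, $\phi_j=1/\beta_j$, and $\psi_j$ is the unit cost minus $\alpha_j/\beta_j$.

\subsection{A Bound on Cost Pass-Through}

\emph{Definable} means definable with real parameters in $(\R,+,\cdot,<,\exp)$. Every function built from arithmetic, $\exp$ and $\ln$ is definable. A \emph{regular path} is a definable $C^1$ map $t\mapsto(x(t),\psi(t))$ on some interval $[0,t_0)$ such that $x(t)$ is optimal for $\psi(t)$ and $\Pi$ is differentiable at $\psi(t)$. Primes denote derivatives in $t$.

\begin{theorem}
\label{thm:main}
Consider a pricing instance with a conic formulation, and a regular path. Let $\ell_j:=\phi_jd_j-\partial f_\psi/\partial x_j$. There is a finite $H$ such that, at $t=0$,
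\begin{equation}
\Big(\sum_{j\in\cJ}\phi_jd_jx_j'\Big)^2\ \le\ H\,(1+|c|)\Big(\sum_{j\in\cJ}|\ell_j|\Big)\Big(-\sum_{j\in\cJ}\psi_j'd_j'\Big).\label{main}
\end{equation}
If the formulation is standard and has size $n$, one can take $H=2^{C(n+J)^3}$, where $C$ is an absolute constant.
\end{theorem}

The sum on the left is $\sum_jd_jy_j'$, the change in prices weighted by sales. Thus a conic formulation is impossible if this quantity is nonzero while $\psi'=0$.

The idea of the proof is as follows. An active exponential cone carries a logarithm $\tau$ with a weight $\mu\ge0$, and contributes $\mu(\tau')^2$ to the curvature $-\sum_j\psi_j'd_j'$. A formulation can reduce this contribution by writing $\ln r$ as $N\ln r^{1/N}$. However, the logarithms in the cones must account for those in \eqref{inverse} through relations with \emph{integer} coefficients, and the size of a standard formulation bounds these integers.

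To construct paths we use the transformation of Dinkelbach (1967). For a pricing instance, let $\mathcal V\subseteq[0,\infty)^J$ be the closure of the set of feasible $v$, and define
\[
N_\chi(v):=V^{\gamma-1}\sum_jv_j(-\phi_j\ln v_j-\chi_j),
\]
extended to the boundary by continuity.

\begin{lemma}
\label{lem:path}
Consider a pricing instance.
\begin{enumerate}
\item Let $x(t)\in X$ and $\chi(t)$ be definable and $C^1$ on $[0,t_0)$. Suppose that $v(t)=e^{-x(t)}$ is the only maximizer of $N_{\chi(t)}$ on $\mathcal V$. Then $\psi_j:=\chi_j-N_\chi(v)$ gives a regular path, and $\psi_j'=\chi_j'+V^{\gamma-1}\sum_lv_l\chi_l'$. In particular, if $\chi'(0)=0$ and $\sum_j\phi_jd_jx_j'\neq0$ at $t=0$, there is no conic formulation.
\item If $X$ is a product of intervals, then $N_\chi$ attains its maximum on $\mathcal V$, and every maximizer is positive. A positive $v$ is a stationary point of $N_\chi$ if and only if
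\begin{equation}
\phi_jx_j-\chi_j=\phi_j+c\bar\phi\quad\text{for all }j,\qquad\text{where }\bar\phi:=\sum_j\phi_jv_j/V.\label{stationary}
\end{equation}
\end{enumerate}
\end{lemma}

\subsection{\ref{SP} under the MNL Model with Linked Prices}

With separate bounds on each attribute, every bounded MNL instance has a conic formulation. One linear constraint between two products can destroy it.

\begin{theorem}
\label{thm:mnl}
Consider a pricing instance with $\gamma=1$, two products, and any $\alpha_1,\alpha_2$.
\begin{enumerate}
\item If the only constraint is $y_1=y_2$, a conic formulation exists if and only if $\beta_1=\beta_2$.
\item If the only constraint is $y_1\le y_2$, a conic formulation exists if and only if $\beta_1\ge\beta_2$.
\end{enumerate}
\end{theorem}

\subsection{\ref{SP} under the NL Model with One Bound}

Two products with equal sensitivities and free prices satisfy both conditions of Kleywegt and Shao (2021). We now add a single bound.

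\begin{theorem}
\label{thm:bound}
Let $\gamma\ne1$ and $x^\circ\in\R$. Consider a pricing instance with two products whose only constraint is $x_2\ge x^\circ$ if $\gamma<1$, or $x_2\le x^\circ$ if $\gamma>1$. If $\phi_1=\phi_2$, the instance has no conic formulation. The same holds for all $\phi_2/\phi_1$ in a neighborhood of $1$ that depends only on $\gamma$.
\end{theorem}

\subsection{\ref{SP} under the NL Model with Unequal Sensitivities}

For $0<\gamma<1$ and $\kappa\ge1$, let
\[
\kappa^*(\gamma):=\frac{1+\sqrt\gamma}{1-\sqrt\gamma},\qquad
\eps(\gamma,\kappa):=1-\frac{1-\gamma}{\gamma}\cdot\frac{(\kappa-1)^2}{4\kappa}.
\]
The function $\eps$ decreases in $\kappa$ and has a simple zero at $\kappa^*$. For fixed $\gamma$ it is therefore of the same order as $\kappa^*-\kappa$ near $\kappa^*$.

\begin{theorem}
\label{thm:ratio}
Consider a pricing instance with $0<\gamma<1$ and no constraints.
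\begin{enumerate}
\item Let $J=2$ and $\kappa=\phi_1/\phi_2\ge1$, and suppose $0<\eps(\gamma,\kappa)<1-\gamma$. Every standard formulation has size at least
\[
C'\Big(\ln\frac{1-\gamma}{\eps(\gamma,\kappa)}\Big)^{1/3},
\]
where $C'>0$ is an absolute constant.
\item If $J=2$ and $\phi_1/\phi_2=\kappa^*$, then profit is concave in market shares, but there is no conic formulation.
\item If $J=3$, $\phi_1>\phi_2>\phi_3$, and $\max\{\phi_1/\phi_2,\phi_2/\phi_3\}<\kappa^*<\phi_1/\phi_3$, there is no conic formulation.
\end{enumerate}
\end{theorem}

Next we give the matching construction, for any number of nests and attributes. Let $X$ be a product of intervals. Product $j$ has a \emph{floor} if all its attributes are bounded below, and a \emph{ceiling} if all are bounded above. Let $\pi_j(s)$ be the maximum of $\sum_k\phi_kx_{jk}$ subject to the bounds and to $s_j=s$. We speak of a \emph{box instance} if these maxima are finite, which is necessary for \ref{SP} to be bounded. By linear programming duality, on the interval of feasible $s$,
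\[
\pi_j(s)=\min_{k\in\cL_j}\{\phi_ks+e_{jk}\}
\]
for some constants $e_{jk}$ and some $\cL_j\subseteq\cK_j$, which we take as small as possible. The \emph{sensitivity ratio} $\kappa_i$ of nest $i$ is the ratio of the largest to the smallest $\phi_k$ with $k\in\bigcup_{j\in\cJ_i}\cL_j$. A nest that shares an attribute unbounded in both directions has $\kappa_i=1$ and no floors or ceilings.

\begin{theorem}
\label{thm:positive}
A box instance has a standard formulation if each nest $i$ satisfies one of the following:
\begin{enumerate}
\item[(a)] $\gamma_i=1$;
\item[(b)] $\gamma_i>1$, and no product in the nest has a ceiling;
\item[(c)] $\gamma_i<1$, no product in the nest has a floor, and $\kappa_i<\kappa^*(\gamma_i)$.
\end{enumerate}
A nest of type (a) or (b) adds $O(\sum_{j\in\cJ_i}|\cL_j|)$ to the size. A nest of type (c) adds
\[
O\Big(\Big(|\cJ_i|+\ln\frac2{\eps(\gamma_i,\kappa_i)}\Big)\prod_{j\in\cJ_i}|\cL_j|\Big),
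\]
with a constant that depends only on $\gamma_i$. The product equals $1$ when price is the only attribute.
\end{theorem}

Theorems~\ref{thm:bound}, \ref{thm:ratio}(2) and~\ref{thm:positive} together give the following summary.

\begin{corollary}
Fix $\gamma>0$ and $\kappa\ge1$. Decide whether floors are allowed, and whether ceilings are allowed. Consider all box instances that respect these two choices and have $\gamma_i=\gamma$ and $\kappa_i\le\kappa$ in every nest. All of them have conic formulations if and only if one of the following holds:
\begin{enumerate}
\item $\gamma=1$;
\item $\gamma>1$ and ceilings are not allowed;
\item $\gamma<1$, floors are not allowed, and $\kappa<\kappa^*(\gamma)$.
\end{enumerate}
\end{corollary}

%------------------------------------------------------------------------
\section{Remarks}
\label{sec:remarks}

\emph{\underline{An instance with no conic formulation}:}

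\begin{example}
Take $\gamma=1/2$ and the problem
\[
\max_{x_1\in\R,\ x_2\ge0}\ \frac{(x_1-\psi_1)e^{-x_1}+(x_2-\psi_2)e^{-x_2}}{\sqrt{e^{-x_1}+e^{-x_2}}+e^{-x_1}+e^{-x_2}} .
\]
At $\psi=(-4-\ln2-6\sqrt3,\ -10-6\sqrt3)$, the unique optimum is $x=(-\ln2,0)$, with profit $6\sqrt3$. Along the path in the proof of Theorem~\ref{thm:bound}, the costs move by order $t^3$ while $x_1$ moves by order $t$.
\end{example}

Negative values of $\psi_j$ correspond to positive unit costs when $\alpha_j$ is large. The proof of Theorem~\ref{thm:main} uses exactness only near $\psi(0)$, so no program \ref{CP} is exact even on a small neighborhood of this cost vector.

\medskip\noindent
\emph{\underline{A simple formulation for moderate ratios}:} In case (c), suppose that $\kappa_i\le1/(1-\gamma_i)$, the condition of Gallego and Wang (2014). Then some $\lambda>0$ satisfies $c_i\phi_k\le\lambda\le(1+c_i)\phi_k$ for all $k\in\bigcup_{j\in\cJ_i}\cL_j$. By \eqref{inverse},
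\[
\phi_kd_js_j=\big((1+c_i)\phi_k-\lambda\big)\,d_j\ln\frac{d_0}{d_j}+(\lambda-c_i\phi_k)\,d_j\ln\frac{p_i}{d_j}+\lambda d_j\ln\frac{d_0}{p_i}.
\]
The last term does not depend on $k$, and its sum over the nest is $\lambda p_i\ln(d_0/p_i)$. Hence $2|\cJ_i|+1$ exponential cones describe the revenue of the nest, for any number of attributes. For $\gamma_i=1/2$ this covers $\kappa_i\le2$, whereas $\kappa^*=3+2\sqrt2\approx5.83$.

\medskip\noindent
\emph{\underline{The fluid problem}:} The multi-period problem of Kleywegt and Shao (2021) contains \ref{SP}, so the lower bounds apply to it. They also apply if the seller may randomize, since this does not change $\Pi$. The construction for Theorem~\ref{thm:positive} keeps $d$ as a variable, so one can take a copy per period and add the resource constraints. If the fluid problem is feasible, the resulting program has the same optimal value. Indeed, mixing any feasible point with the shares of a feasible attribute vector gives arbitrarily close points with $d>0$, and these are achievable.

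%------------------------------------------------------------------------
\section{Conclusion}

We classified the families of NL instances, specified by $\gamma$, the sensitivity ratio and the allowed types of bounds, in which every instance has an exact conic formulation. The reformulations of Kleywegt and Shao (2021) extend to unequal sensitivities below $\kappa^*$. They do not extend in general to floors when $\gamma<1$, to ceilings when $\gamma>1$, or to linked prices.

Two questions about size remain open. We do not know the correct exponent between $1/3$ and $1$ near the threshold. We also do not know whether the factor $\prod_j|\cL_j|$, which can be exponential, is avoidable when $1/(1-\gamma)<\kappa<\kappa^*$. Our lower bounds say nothing about approximate formulations.

%------------------------------------------------------------------------
\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
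\item G. Averkov (2019). Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization. \emph{SIAM J. Appl. Algebra Geom.} 3.
\item J. Ax (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93.
\item G. Binyamini (2017). Bezout-type theorems for differential fields. \emph{Compos. Math.} 153.
\item J. Bochnak, M. Coste and M.-F. Roy (1998). \emph{Real Algebraic Geometry}. Springer.
\item E. Bombieri, D. Masser and U. Zannier (2007). Anomalous subvarieties: structure theorems and applications. \emph{Int. Math. Res. Not.}
\item J. Davis, H. Topaloglu and D. Williamson (2017). Pricing problems under the nested logit model with a quality consistency constraint. \emph{INFORMS J. Comput.} 29.
\item W. Dinkelbach (1967). On nonlinear fractional programming. \emph{Management Sci.} 13.
\item L. Dong, P. Kouvelis and Z. Tian (2009). Dynamic pricing and inventory control of substitute products. \emph{Manuf. Serv. Oper. Manag.} 11.
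\item L. van den Dries (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item L. van den Dries and C. Miller (1994). On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85.
\item H. Fawzi (2019). On representing the positive semidefinite cone using the second-order cone. \emph{Math. Program.} 175.
\item H. Fawzi, J. Gouveia, P. Parrilo, J. Saunderson and R. Thomas (2022). Lifting for simplicity: concise descriptions of convex sets. \emph{SIAM Rev.} 64.
\item H. Fawzi, J. Saunderson and P. Parrilo (2019). Semidefinite approximations of the matrix logarithm. \emph{Found. Comput. Math.} 19.
\item G. Gallego and R. Wang (2014). Multiproduct price optimization and competition under the nested logit model with product-differentiated price sensitivities. \emph{Oper. Res.} 62.
\item J. Gouveia, P. Parrilo and R. Thomas (2013). Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38.
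\item J. Heintz and C.-P. Schnorr (1980). Testing polynomials which are easy to compute. \emph{Proc. 12th STOC}.
\item E. Hrushovski and A. Pillay (2000). Effective bounds for the number of transcendental points on subvarieties of semi-abelian varieties. \emph{Amer. J. Math.} 122.
\item S. Karlin and W. Studden (1966). \emph{Tchebycheff Systems}. Interscience.
\item P. Keller, R. Levi and G. Perakis (2014). Efficient formulations for pricing under attraction demand models. \emph{Math. Program.} 145.
\item A. J. Kleywegt and H. Shao (2021). Tractable profit maximization over multiple attributes under discrete choice models. arXiv:2007.09193 (first version July 2020).
\item H. Li and W. T. Huh (2011). Pricing multiple products with the multinomial logit and nested logit models: concavity and implications. \emph{Manuf. Serv. Oper. Manag.} 13.
\item H. G. Pham and T. Mai (2026). Constrained nested-logit pricing: an exact reformulation and global optimization method. arXiv:2611.09023.
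\item W. Z. Rayfield, P. Rusmevichientong and H. Topaloglu (2015). Approximation methods for pricing problems under the nested logit model with price bounds. \emph{INFORMS J. Comput.} 27.
\item R. T. Rockafellar (1969). The elementary vectors of a subspace of $R^N$. In \emph{Combinatorial Mathematics and Its Applications}. University of North Carolina Press.
\item R. T. Rockafellar (1970). \emph{Convex Analysis}. Princeton University Press.
\item J. Saunderson (2020). Limitations on the expressive power of convex cones without long chains of faces. \emph{SIAM J. Optim.} 30.
\item C. Scheiderer (2018). Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2.
\item J.-S. Song and Z. Xue (2007). Demand management and inventory control for substitutable products. Working paper, Duke University.
\item A. J. Wilkie (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9.
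\item H. Zhang, P. Rusmevichientong and H. Topaloglu (2018). Multiproduct pricing under the generalized extreme value models with homogeneous price sensitivity parameters. \emph{Oper. Res.} 66.
\item H. Zhu, T. He and M. Tawarmalani (2026). Optimal pricing under logit-based choice model. arXiv:2611.37009.
\end{list}}

%------------------------------------------------------------------------
\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove an effective form of the argument of Ax (1971). Let $\delta$ denote the exterior derivative. A polynomial one-form \emph{vanishes modulo} a set $\cP$ of polynomials if it is a finite sum of terms $P\vartheta$ and $g\,\delta P$, where $P\in\cP$, $g$ is a polynomial and $\vartheta$ is a polynomial one-form. In other words, the equations $P=0$ and their differentials reduce it to zero. Such a form restricts to zero on the smooth part of any variety on which $\cP$ vanishes. We write $\equiv$ for equality modulo $\cP$.

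\begin{lemma}
\label{lem:ax}
Let $z$ be a real analytic map from an open interval to $\R^N$, and let $q\ge2$. Suppose that the coordinates of $\R^N$ include $T_i,E_i,F_i,M_i$ for $i=1,\dots,q$, with values $\tau_i,e^{\tau_i},e^{-\tau_i},\mu_i$ along $z$. Let $\cP$ be a finite set of real polynomials of degree at most $\Delta$ that vanish along $z$, and suppose it contains every $E_iF_i-1$. Put $\omega_i:=\delta T_i-F_i\,\delta E_i$.

If $\sum_iM_i\omega_i$ vanishes modulo $\cP$, then there is a subspace $S\subseteq\R^q$, spanned by integer vectors with entries of absolute value at most $\Delta^{Nq}$, such that $\tau'(t)\in S$ and $\mu(t)\in S^\perp$ for all $t$.
\end{lemma}

\begin{proof}
Let $W$ be the span of the vectors $\mu(t)$. Add to $\cP$ the linear equations that say $M\in W$.

First, we differentiate the hypothesis. For each coordinate $Z$ introduce variables $Z^{(0)}=Z,Z^{(1)},Z^{(2)},\dots$, and let $D$ be the derivation with $DZ^{(k)}=Z^{(k+1)}$. It does not raise degrees. Let $\cP_k$ consist of the polynomials $D^lP$ with $P\in\cP$ and $l\le k$, and the polynomials $D^l(E_i^{(1)}-E_iT_i^{(1)})$ with $l<k$. They vanish on $(z,z',\dots,z^{(k)})$.

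The Lie derivative, given by $\mathsf L(g\,\delta h)=(Dg)\,\delta h+g\,\delta(Dh)$, takes forms that vanish modulo $\cP_k$ to forms that vanish modulo $\cP_{k+1}$. Modulo $\cP_1$ we have $E_i^{(1)}\equiv E_iT_i^{(1)}$ and $F_i^{(1)}\equiv-F_iT_i^{(1)}$, and so
\[
\mathsf L\omega_i\equiv\delta T_i^{(1)}+F_iT_i^{(1)}\delta E_i-F_i\,\delta\big(E_iT_i^{(1)}\big)\equiv0 .
\]
By induction, $\sum_iM_i^{(k)}\omega_i$ vanishes modulo $\cP_k$ for every $k$.

Second, we pass to a variety of bounded degree. The analytic curve $(z,\dots,z^{(q-1)})$ has an irreducible Zariski closure. It therefore lies in one irreducible component $Y\subseteq\mathbb C^{Nq}$ of the zero set of $\cP_{q-1}$. By B\'ezout's inequality, a component of a subset of $\mathbb C^{r}$ defined by any number of polynomials of degree at most $\Delta$ has degree at most $\Delta^{r}$ (Heintz and Schnorr, 1980). Thus $\deg Y\le\Delta^{Nq}$. If $Y$ is a point, take $S=\{0\}$; so assume that it is not.

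Linearly independent analytic functions have a Wronskian that is not identically zero. Hence $\mu,\dots,\mu^{(q-1)}$ span $W$ at some $t$. On $Y$ the vectors $M^{(0)},\dots,M^{(q-1)}$ lie in $W\otimes\mathbb C$, so they span it on a dense Zariski open subset. It follows that, on the smooth part of $Y$,
\begin{equation}
\sum_ia_i\,\frac{\delta E_i}{E_i}=\delta\Big(\sum_ia_iT_i\Big)\qquad\text{for every }a\in W.\label{exact}
\end{equation}

Third, we take residues. Let $\widetilde Y$ be the normalization of the projective closure of $Y$. For each prime divisor $\Gamma$ of $\widetilde Y$, let $g_\Gamma\in\mathbb Z^q$ list the orders of $E_1,\dots,E_q$ along $\Gamma$. Let $S$ be the span of these vectors. Each $E_i$ is a ratio of two linear forms, and each of these forms cuts out an effective divisor of degree $\deg Y$. So the entries of $g_\Gamma$ have absolute value at most $\deg Y$.

Integrating \eqref{exact} over a small loop around a general point of $\Gamma$ gives $\ip{a}{g_\Gamma}=0$. Hence $\mu(t)\in W\subseteq S^\perp$. Finally, let $h\in S^\perp$ be an integer vector. The function $\prod_iE_i^{h_i}$ has no zeros or poles on the normal projective variety $\widetilde Y$, so it is constant. Thus $\ip{h}{\tau(t)}$ is constant. Integer vectors span $S^\perp$, and therefore $\tau'(t)\in S$.
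\end{proof}

We will use three facts about definable sets. A definable subset of $\R$ is a finite union of points and intervals (Wilkie, 1996). A definable family of nonempty sets has a definable selection (van den Dries, 1998, Chapter~6). A definable function of one variable is analytic outside a finite set (van den Dries and Miller, 1994). So, after shrinking $t_0$ finitely many times, we may assume that all functions selected below are analytic on $(0,t_0)$, and that each case distinction has the same outcome throughout $(0,t_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: primal and dual solutions.} Replace $\cC$ by its smallest face that contains the feasible set. A face of a product is a product of faces. Faces of semialgebraic cones are semialgebraic, faces of semidefinite cones are isomorphic to semidefinite cones, and proper faces of $\Cexp$ are isomorphic to orthants. So the type of the formulation is preserved, its size does not grow, and the feasible set now meets the relative interior of $\cC$. Remove redundant rows of $A$.

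Select an optimal $w(t)$ for $\psi(t)$. By the sum rule for normal cones (Rockafellar, 1970, Corollary~23.8.1), we can select $\zeta(t)$ and $\xi(t)$ with
\begin{equation}
Aw=b,\qquad \xi=A^\top\zeta-a_0+\sum_j\psi_ja_j,\label{kkt}
\end{equation}
where $\xi$ lies in the dual cone of $\cC$ and $\ip\xi w=0$. The last equation then holds in each factor of $\cC$.

Both $w(t)$ and $x(t)$ give affine minorants of $\Pi$ that are tight at $\psi(t)$. Since $\Pi$ is differentiable there, they coincide:
\begin{equation}
\ip{a_j}{w}=d_j\quad(j\in\cJ),\qquad \ip{a_0}{w}=\sum_j\phi_jd_jx_j .\label{match}
\end{equation}

In the next two steps we compute $\ip{\xi}{\delta w}$ in two ways. We treat each function of $t$ that appears as a coordinate, denoted by the same letter, and collect in $\cP$ the polynomial equations that we use, beginning with \eqref{kkt} and \eqref{match}. When we write $\omega(\tau):=\delta\tau-e^{-\tau}\delta(e^\tau)$, the functions $\tau,e^\tau,e^{-\tau}$ are three separate coordinates, and $e^\tau e^{-\tau}=1$ is one of the equations.

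\emph{Step 2: the contribution of each cone.} Let $(\hat w,\hat\xi)$ be the part of $(w,\xi)$ in one factor of $\cC$.

(i) For a semidefinite factor, add the symmetric square root $G$ of $\hat w$ and the equations $\hat w=G^2$ and $\hat\xi G=0$. Then $\ip{\hat\xi}{\delta\hat w}\equiv2\operatorname{tr}(\hat\xi G\,\delta G)\equiv0$.

(ii) A general semialgebraic cone is a finite union of sets, each open in the nonsingular part of an irreducible real algebraic set. (This follows by induction on dimension; see Bochnak et al., 1998, Chapters~2 and~3.) The curve $\hat w$ stays in one such set. Let $P_1,P_2,\dots$ generate the ideal of the corresponding algebraic set. Since $\hat w(t)$ minimizes $\ip{\hat\xi(t)}{\cdot}$ over the cone, $\hat\xi=\sum_l\nu_l\nabla P_l(\hat w)$ for some multipliers $\nu_l(t)$. Add this equation and $P_l(\hat w)=0$. Then $\ip{\hat\xi}{\delta\hat w}\equiv0$.

(iii) For an exponential factor, suppose first that $\hat\xi=0$ or $\hat w_2=0$. In the latter case $\hat w_1,\hat\xi_1\ge0$ and $\hat w_3,\hat\xi_3\le0$. So in both cases, for each $l$, one of $\hat w_l$ and $\hat\xi_l$ is zero. Adding these equations gives $\ip{\hat\xi}{\delta\hat w}\equiv0$.

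(iv) Call the other exponential factors \emph{active}, and index them by $i$. In such a factor $\hat w$ is a smooth boundary point and $\hat\xi$ is an inward normal. Thus
\[
\hat w=\rho_i\,(e^{\tau_i},1,\tau_i),\qquad \hat\xi=\lambda_i\,(e^{-\tau_i},\tau_i-1,-1),\qquad \mu_i:=\rho_i\lambda_i>0 .
\]
Add these equations. Direct computation gives $\ip{\hat\xi}{\delta\hat w}\equiv-\mu_i\omega(\tau_i)$ and $\ip{\hat\xi'}{\hat w'}=-\mu_i(\tau_i')^2$.

Summing over the factors,
\begin{equation}
-\ip{\xi}{\delta w}\equiv\sum_i\mu_i\,\omega(\tau_i).\label{cones}
\end{equation}
In every factor, complementarity gives $\ip{\hat\xi(t)-\hat\xi(\tilde t)}{\hat w(t)-\hat w(\tilde t)}\le0$, and hence $\ip{\hat\xi'}{\hat w'}\le0$. By \eqref{kkt} and \eqref{match}, $\ip{\xi'}{w'}=\sum_j\psi_j'd_j'$. Therefore
\begin{equation}
-\sum_j\psi_j'd_j'\ \ge\ \sum_i\mu_i(\tau_i')^2 .\label{curv}
\end{equation}

\emph{Step 3: the contribution of the choice model.} Put $\sigma_j:=\ln(d_0/d_j)$ for $j\in\cJ$, and $\sigma_0:=\ln(d_0/p)$. Add the reciprocals of $d_0$, $p$ and the $d_j$ with their defining equations, and add
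\[
p=\sum_{j\in\cJ}d_j=1-d_0,\qquad e^{\sigma_j}d_j=d_0,\qquad e^{\sigma_0}p=d_0,\qquad x_j=\sigma_j+c\sigma_0 .
\]
The Jacobian of \eqref{inverse} is $Q_{jl}:=\partial x_j/\partial d_l=-(1+c)/d_0-c/p-\mathbf 1_{j=l}/d_j$, and these equations give
\[
\delta x_j-\sum_lQ_{jl}\,\delta d_l\equiv\omega(\sigma_j)+c\,\omega(\sigma_0).
\]
Computing $\partial f_\psi/\partial d_l$ directly and by the chain rule shows that $\phi_lx_l-\psi_l=-\sum_j\ell_jQ_{jl}$. Add this equation. The curve $x(t)$ stays in the relative interior of one face of $X$. By optimality, the gradient $(\phi_jd_j-\ell_j)_j$ is orthogonal to the directions of that face. Add the linear equations that say this, and those of the affine hull of the face. They give $\sum_j\phi_jd_j\,\delta x_j\equiv\sum_j\ell_j\,\delta x_j$. Finally, add $\ell_0:=c\sum_{j\in\cJ}\ell_j$. By \eqref{kkt} and \eqref{match},
\begin{equation}
-\ip{\xi}{\delta w}\equiv\sum_{l\in\cJ}(\phi_lx_l-\psi_l)\,\delta d_l+\sum_{j\in\cJ}\phi_jd_j\,\delta x_j\equiv\sum_{j=0}^J\ell_j\,\omega(\sigma_j).\label{model}
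\end{equation}
The same orthogonality shows that
\[
\Theta:=\sum_{j\in\cJ}\phi_jd_jx_j'=\sum_{j\in\cJ}\ell_jx_j'=\sum_{j=0}^J\ell_j\sigma_j' .
\]

\emph{Step 4: integer relations.} By \eqref{cones} and \eqref{model}, Lemma~\ref{lem:ax} applies to the $q\le m+J+1$ functions $(\tau,\sigma)$ with weights $(\mu,-\ell)$. It gives a subspace $S$, spanned by integer vectors with entries bounded by $B:=\Delta^{Nq}$, such that $(\tau',\sigma')\in S$ and
\begin{equation}
\ip{\mu}{g}=\ip{\ell}{h}\qquad\text{for all }(g,h)\in S.\label{balance}
\end{equation}
A nonzero vector of $S$ with minimal support is called \emph{elementary}. By Cramer's rule, it is proportional to a vector whose nonzero entries are, up to sign, maximal minors of an integer basis matrix of $S$. So any two of its nonzero entries differ in absolute value by a factor of at most $H_0:=q!\,B^q$. Moreover, every vector of $S$ is a sum of at most $q$ elementary vectors whose nonzero entries have the same signs as the corresponding entries of the sum (Rockafellar, 1969).

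Fix $t\in(0,t_0)$ with $\Theta\ne0$, and decompose $(\tau',\sigma')$ in this way. Some summand $(g,h)$ has $|\ip\ell h|\ge|\Theta|/q$. Then some entry of $h$ has absolute value at least $|\Theta|/(q\|\ell\|_1)$. So every nonzero entry of $g$ has absolute value at least $|\Theta|/(qH_0\|\ell\|_1)$. Also $|g_i|\le|\tau_i'|$. By \eqref{balance},
\[
\sum_i\mu_i(\tau_i')^2\ \ge\ \sum_i\mu_ig_i^2\ \ge\ \frac{|\Theta|}{qH_0\|\ell\|_1}\,|\ip\mu g|\ \ge\ \frac{\Theta^2}{q^2H_0\|\ell\|_1}.
\]
Since $\|\ell\|_1\le(1+|c|)\sum_{j\in\cJ}|\ell_j|$, this and \eqref{curv} prove \eqref{main} at $t$, with $H=q^2H_0$. If $\Theta=0$, then \eqref{main} follows from \eqref{curv} alone. The number $H$ does not depend on $t$, so we may let $t\downarrow0$.

For a standard formulation, case (ii) is not needed. Then there are $N=O(n+J)$ coordinates, all equations have degree at most $3$, and $q\le n+J+1$. Hence $\ln H=O(Nq^2)=O((n+J)^3)$.
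\end{proof}

\subsection{Proof of Lemma~\ref{lem:path}}

\begin{proof}
We have $N_\chi(v)=V^\gamma\sum_j(v_j/V)\big(-\phi_j\ln(v_j/V)-\phi_j\ln V-\chi_j\big)$ and $f_\psi=N_\psi/(1+V^\gamma)$. Both functions are continuous on $[0,\infty)^J$. Both tend to $-\infty$ as $V\to\infty$, locally uniformly in the costs. So both attain their maxima on $\mathcal V$.

For part 1, let $z:=N_\chi(v(t))$, so that $\psi_j=\chi_j-z$. Then
\[
f_\psi-z=\frac{N_\chi-z}{1+V^\gamma}.
\]
Thus $v(t)$ is the only maximizer of $f_\psi$ on $\mathcal V$. For costs near $\psi$ the maximum can be taken over a fixed compact set, so $\Pi$ is differentiable at $\psi$ by Danskin's theorem. For $t>0$, the function $\tilde t\mapsto N_{\chi(t)}(v(\tilde t))$ has derivative zero at $\tilde t=t$. Hence $z'=-V^{\gamma-1}\sum_lv_l\chi_l'$, and this extends to $t=0$ by continuity. If $\chi'(0)=0$, then $\psi'(0)=0$, and the last claim follows from \eqref{main}.

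For part 2, suppose that $v\in\mathcal V$ has $v_j=0$. A small increase of $v_j$ is feasible. It raises $N_\chi$: the slope is $+\infty$ if $V>0$, and $v_j^\gamma(-\phi_j\ln v_j-\chi_j)>0$ for small $v_j>0$ if $V=0$. So maximizers are positive.

Let $m_j:=\phi_jx_j-\chi_j$ and $\bar m:=\sum_jm_jv_j/V$. Then $\partial N_\chi/\partial v_j=V^{\gamma-1}\big(m_j-\phi_j-(1-\gamma)\bar m\big)$. Averaging shows that stationarity implies $\gamma\bar m=\bar\phi$, and so does \eqref{stationary}. Given this equation, the two conditions are the same.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mnl}}

\begin{proof}
Suppose that $b:=\beta_2-\beta_1>0$. By symmetry, this covers all unequal sensitivities in part~1. Since $\gamma=1$, the function $N_\chi$ has one term per product. The derivative of term $j$ in $y_j$ is $\beta_jv_j(\hat y_j-y_j)$, where $\hat y_j:=\chi_j+(\alpha_j+1)/\beta_j$.

Let $y_0$ be the common price at which $\beta_1v_1=\beta_2v_2$. Let
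\[
h(u):=u+e^{-bu}(u+2/b),\qquad\text{so that}\qquad h'(u)=1-(1+bu)e^{-bu}.
\]
Then $h'(0)=0$, and $h'>0$ elsewhere. For $t\ge0$, define $\chi(t)$ by $\hat y_1=y_0+h(t)$ and $\hat y_2=y_0-2/b$. Note that $\hat y_2<y_0<\hat y_1$.

On the line $y_1=y_2=y_0+u$, the derivative of $N_\chi$ in $u$ is $\beta_1v_1(h(t)-h(u))$. So the only maximizer on this line, including its limit $v=0$, is $u=t$. Now take a point with $y_1<y_2\le\infty$. Move both prices to the point of $[y_1,y_2]$ nearest to $y_0$. Each price that changes moves toward its $\hat y_j$ without reaching it, so $N_\chi$ strictly increases.

Under either constraint, then, $y_1=y_2=y_0+t$ is the only maximizer on $\mathcal V$. We have $\chi'(0)=0$ and $\sum_j\phi_jd_jx_j'=p>0$. By Lemma~\ref{lem:path}, there is no conic formulation.

Now suppose that $a:=\beta_2/\beta_1\le1$. The constraint $y_1\le y_2$ is equivalent to $d_2\le e^{\alpha_2-a\alpha_1}d_1^ad_0^{1-a}$. If $a=1$, this inequality and the corresponding equation are linear. If $a<1$, it is covered by \eqref{power}. Adding it to the set $\mathcal D$ in the proof of Theorem~\ref{thm:positive} gives a formulation.
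\end{proof}

\subsection{Proof of Theorem~\ref{thm:bound}}

\begin{proof}
Subtracting $x^\circ$ from both attributes multiplies $N_\chi$ by a positive constant and translates $\chi$. Scaling $\phi$ and $\chi$ together also multiplies $N_\chi$ by a positive constant. So in constructing a path for Lemma~\ref{lem:path} we may assume $x^\circ=0$ and $\phi_1=1$.

Let $a:=2+1/\gamma-\ln\gamma$ and $h(u):=(1+\gamma u)(a-\ln u)-1-u$. Then
\[
h'(u)=\gamma(a-\ln u)-\frac1u-\gamma-1,\qquad h''(u)=\frac{1-\gamma u}{u^2}.
\]
So $h'$ has its only maximum at $u=1/\gamma$, where $h'=0$ and $h=3+1/\gamma$. In particular, $h$ is strictly decreasing. Put
\[
\chi_1:=-a,\qquad \chi_2(t):=-\frac{h(1/\gamma+t)}{1-\gamma}.
\]
Where the bound is tight, $v=(u,1)$ and
\[
\frac{\partial}{\partial u}N_\chi(u,1)=(1+u)^{\gamma-2}\big(h(u)-h(1/\gamma+t)\big).
\]
Hence the only maximizer with a tight bound is $v(t)=(1/\gamma+t,\,1)$.

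By Lemma~\ref{lem:path}(2), any other global maximizer would satisfy $\phi_2x_2-\chi_2=\phi_2+c\bar\phi$. The right side equals $1/\gamma$ if $\phi_2=1$, and is uniformly close to $1/\gamma$ if $\phi_2$ is close to $1$. At $t=0$, however, every feasible $x_2$ satisfies
\[
\phi_2x_2-\chi_2\ \ge\ \frac{3+1/\gamma}{1-\gamma}\ >\ \frac1\gamma\quad\text{if }\gamma<1,\qquad
\phi_2x_2-\chi_2\ \le\ \frac{3+1/\gamma}{1-\gamma}\ <\ 0\quad\text{if }\gamma>1 .
\]
So for $\phi_2$ near $1$ and small $t$, the point $v(t)$ is the only global maximizer. At $t=0$ we have $\chi'=0$ and $\sum_j\phi_jd_jx_j'=-\gamma d_1\neq0$. Lemma~\ref{lem:path}(1) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ratio}}

\begin{proof}
\emph{Parts 1 and 2.} Let $\eps=\eps(\gamma,\kappa)\ge0$. By \eqref{stationary}, a stationary point of $N_\chi$ is determined by $u=v_1/V$, which must solve
\[
\ln\frac u{1-u}-c\Big(\frac1{\phi_2}-\frac1{\phi_1}\Big)\big(\phi_2+(\phi_1-\phi_2)u\big)=\frac{\chi_2}{\phi_2}-\frac{\chi_1}{\phi_1}.
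\]
The left side has derivative $1/(u(1-u))-4(1-\eps)$, so it is strictly increasing. Thus there is at most one stationary point, and by Lemma~\ref{lem:path}(2) it is the only maximizer.

Take $x_j(t):=t/\phi_j$ and define $\chi(t)$ by \eqref{stationary}. At $t=0$ we have $v=(1,1)$ and $c\bar\phi'=1-\eps$, so $\chi_j'=\eps$. Lemma~\ref{lem:path}(1) gives a regular path with $\psi_j'=\eps(1+2^\gamma)=\eps/(1-p)$. Also $p'=-\gamma p(1-p)(1/\phi_1+1/\phi_2)/2$. There are no constraints, so $\ell_j=\phi_jd_j$. Hence, at $t=0$,
\[
\sum_j\phi_jd_jx_j'=p,\qquad \sum_j|\ell_j|=\frac p2(\phi_1+\phi_2),\qquad
-\sum_j\psi_j'd_j'=\frac{\eps\gamma p}2\Big(\frac1{\phi_1}+\frac1{\phi_2}\Big).
\]
Since $(1+c)\gamma=1$, inequality \eqref{main} becomes
\[
1\ \le\ H\eps\,\frac{(\kappa+1)^2}{4\kappa}\ =\ H\eps\Big(1+\frac{1-\eps}c\Big)\ \le\ \frac{H\eps}{1-\gamma}.
\]
This is impossible if $\eps=0$. If $\eps>0$, a standard formulation of size $n\ge1$ must have $2^{C(n+2)^3}\ge(1-\gamma)/\eps$, which proves part~1. The concavity claim in part~2 follows from \eqref{gsecond} and \eqref{split} below, which also hold for $\eps=0$.

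\emph{Part 3.} Put $B_j:=e^{-1-\chi_j/\phi_j}$. For $i<j$ and $\theta<c\phi_i$, let
\[
L_{ij}(\theta):=\frac{\theta-c\phi_j}{c\phi_i-\theta}\,e^{-\theta(1/\phi_j-1/\phi_i)} .
\]
By \eqref{stationary}, the stationary points are the vectors $v_j=B_je^{-\theta/\phi_j}$ with $\theta=c\bar\phi$. The last equation holds exactly when $\theta<c\phi_1$ and
\[
B_1=L(\theta):=B_2L_{12}(\theta)+B_3L_{13}(\theta).
\]
The derivative $L_{ij}'$ has the sign of $c\phi_i\phi_j-(\theta-c\phi_j)(c\phi_i-\theta)$, and the minimum of this quadratic is $c\phi_i\phi_j\,\eps(\gamma,\phi_i/\phi_j)$. So $L_{12}'$ and $L_{23}'$ are positive, while $L_{13}'\le0$ exactly on a nondegenerate compact subinterval of $(c\phi_3,c\phi_1)$.

Choose $B_3:=1$ and $B_2:=\max(-L_{13}'/L_{12}')>0$. Let $\theta_0$ attain this maximum. Then $L'\ge0$ and $L'(\theta_0)=0$. As $L$ is analytic and nonconstant, it is strictly increasing.

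We claim that $L(\theta_0)>0$. This is clear if $\theta_0\ge c\phi_2$. Otherwise, near $\theta_0$ we have $L_{12}<0$ and $L_{13}=-L_{12}L_{23}$, so $L=L_{12}(B_2-L_{23})$. The equation $L'(\theta_0)=0$ gives $L_{12}'(B_2-L_{23})=L_{12}L_{23}'<0$ at $\theta_0$. Hence $B_2-L_{23}<0$ there, and the claim follows.

Let $B_1(t):=L(\theta_0+t)$, which defines $\chi(t)$. The only stationary point, and hence the only maximizer, is given by $x_j(t)=(\theta_0+t)/\phi_j-\ln B_j$. At $t=0$ we have $\chi'=0$ and $\sum_j\phi_jd_jx_j'=p>0$. By Lemma~\ref{lem:path}, there is no conic formulation.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

A \emph{lift} of a set expresses it as a linear image of $\{w\in\cC:Aw=b\}$, where $\cC$ is a product of exponential and semidefinite cones. Its size is $\dim\cC$. A lift of a convex function is a lift of its epigraph. Sizes add under sums, maxima and intersections. We use three further standard facts.
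\begin{itemize}
\item For $u,v,z\ge0$ and $0<a<1$,
\begin{equation}
z\le u^av^{1-a}\iff\exists\,e_1,e_2:\ (u,z,e_1),(v,z,e_2)\in\Cexp,\ \ ae_1+(1-a)e_2\ge0 .\label{power}
\end{equation}
\item A lift of a continuous convex function $g$ on a compact interval gives a lift of its perspective $\Phi\,g(u/\Phi)$, with value $0$ at the origin, at constant extra size. To obtain it, replace $b$ by $\Phi b$ and add a slack variable. At $\Phi=0$ only recession directions of the epigraph appear.
\item The convex hull of a compact arc of a rational curve of bounded degree has a lift of bounded size. Indeed, after clearing denominators it is a linear image of a slice of the moment cone of an interval, and that cone is described by Hankel matrix inequalities (Karlin and Studden, 1966). In particular, a convex rational function of bounded degree on a compact interval has a lift of bounded size.
\end{itemize}

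The first lemma shows that a logarithm of either sign can be lifted while using very little curvature. Let $P$ be the Taylor polynomial of $\ln r$ of degree $6$ at $r=1$. For $\sigma=\pm1$ and $\eta>0$, let
\[
G_{\sigma,\eta}(r):=\sigma\big(\ln r-P(r)\big)+\eta(r-1)^2+(r-1)^6 .
\]

\begin{lemma}
\label{lem:gadget}
There is an absolute constant $\rho>0$ such that, on $I=[1-\rho,1+\rho]$, every $G_{\sigma,\eta}$ satisfies $0\le G_{\sigma,\eta}''\le2\eta+31(r-1)^4$ and has a lift of size $O(\ln(2+1/\eta))$.
\end{lemma}

\begin{proof}
All constants in this proof are absolute, and $\rho\le1/2$ is taken small. Since $G_{\sigma,\eta}''=2\eta+30(r-1)^4+O(|r-1|^5)$, the first claim holds. If $\sigma=-1$ and $\eta\ge1$, then $G_{\sigma,\eta}$ is $-\ln r$ plus a polynomial of degree at most $6$ that is convex on $I$. So it has a lift of bounded size. It therefore suffices to obtain a lift of $F:=G_{\sigma,\eta}$ from a lift of $G:=2G_{-\sigma,3\eta/2}$ at constant extra size.

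Substitute $r=z^{-2}$. As $r$ ranges over $I$, the variable $z>0$ ranges over an interval $I'\subseteq I$. In $R(z):=F(z^{-2})-G(z)$ the logarithms cancel, so $R$ is rational of bounded degree. We have $R=\eta R_1+R_0$, where $R_1$ and $R_0$ do not depend on $\eta$ and
\[
R_1=(z-1)^2+O(|z-1|^3),\qquad R_0=62(z-1)^6+O(|z-1|^7).
\]
Hence $R''\ge\eta+(z-1)^4$ on $I'$. Let $\Gamma$ be the convex hull of the arc $\{(z^{-2},z,R(z)):z\in I'\}$. We claim that
\begin{equation}
F(r)=\min\{e+G(z):(r,z,e)\in\Gamma\}\qquad(r\in I).\label{step}
\end{equation}
The arc itself attains the value $F(r)$. For the other inequality, fix $r_0=z_0^{-2}$ and consider the affine function
\[
\Lambda(r,z,e):=e+G(z_0)+G'(z_0)(z-z_0)-F(r_0)-F'(r_0)(r-r_0).
\]
Along the arc, $\Lambda$ and its derivative vanish at $z_0$. With $z_\theta:=z_0+\theta(z-z_0)$, Taylor's formula gives
\[
\Lambda(z^{-2},z,R(z))=(z-z_0)^2\int_0^1(1-\theta)\big(R''(z_\theta)-6F'(r_0)z_\theta^{-4}\big)\,\mathrm d\theta .
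\]
By equivalence of norms on affine functions, $\int_0^1(1-\theta)(z_\theta-1)^4\,\mathrm d\theta$ is at least a positive constant times $(z_0-1)^4$. So the first term contributes at least a positive constant times $\eta+(z_0-1)^4$. On the other hand, $|F'(r_0)|=O\big(\rho\,(\eta+(z_0-1)^4)\big)$. For small $\rho$ it follows that $\Lambda\ge0$ on the arc, and hence on $\Gamma$. If $(r_0,z,e)\in\Gamma$, convexity of $G$ now gives $e+G(z)\ge F(r_0)$. This proves \eqref{step}. Since $\Gamma$ has a lift of bounded size, the lemma follows.
\end{proof}

\begin{lemma}
\label{lem:g}
Let $0<\gamma<1$, $1\le\kappa<\kappa^*(\gamma)$ and $\eps=\eps(\gamma,\kappa)$. The function
\[
g(u):=u\ln u+(1-u)\ln(1-u)+c\ln\big(1+(\kappa-1)u\big)
\]
is convex on $[0,1]$ and has a lift of size $O(\ln(2/\eps))$, with a constant that depends only on $\gamma$.
\end{lemma}

\begin{proof}
Constants here depend only on $\gamma$. With $u^*:=1/(\kappa+1)$,
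\begin{equation}
g''(u)=\frac{(1-(\kappa+1)u)^2+4\eps\kappa u(1-u)}{u(1-u)(1+(\kappa-1)u)^2}\ \ge\ \frac{\eps+(u-u^*)^2}{\kappa^*}.\label{gsecond}
\end{equation}
Given breakpoints $0=b_0<\dots<b_r=1$, convexity implies
\[
g(u)=g(0)+\min\Big\{\sum_l\big(g(u_l)-g(b_{l-1})\big)\ :\ u_l\in[b_{l-1},b_l],\ \sum_l(u_l-b_{l-1})=u\Big\}.
\]
So it suffices to lift $g$ on each of a bounded number of subintervals.

First we remove the singularities at the endpoints. Choose a constant $a\in(0,1/4]$ with $1/(2a)\ge c(\kappa^*-1)^2+2$. On $[0,a]$, let $\tilde g:=g-u\ln(u/(u+a))$. The subtracted term needs one exponential cone, and $\tilde g''\ge1/(u+a)-c(\kappa-1)^2\ge2$. Treat $[1-a,1]$ in the same way with $1-u$ in place of $u$, and let $\tilde g:=g$ on $[a,1-a]$.

On each of these three pieces, $\tilde g''$ satisfies the lower bound in \eqref{gsecond}. Also, up to an affine function, $\tilde g$ is a sum of at most four terms $\sigma\lambda\ln(\nu/\lambda)$. Here $\sigma=\pm1$, and $\lambda$ and $\nu$ are affine functions of $u$ with bounded slopes and values between positive constants. To see this on $[0,a]$, write $u\ln(u+a)=(u+a)\ln(u+a)-a\ln(u+a)$.

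Cut the pieces at $u^*$, and then into $O(1/h)$ intervals of length at most $h$, where $h$ is a small constant. On one such interval, let $u_0$ be the endpoint nearest to $u^*$. Then $(u-u_0)^4\le h^2(u-u^*)^2$. Rescale each $\nu$ so that $\nu(u_0)=\lambda(u_0)$, which changes only the affine part. Now $|\nu/\lambda-1|=O(|u-u_0|)$, so $\nu/\lambda\in I$ for small $h$. Write
\[
\tilde g=\sum\lambda\,G_{\sigma,\eta}(\nu/\lambda)+R,
\]
with one summand for each of the terms above. The logarithms cancel in $R$, so $R$ is rational of bounded degree. By Lemma~\ref{lem:gadget}, each summand has second derivative
\[
\lambda\,\big((\nu/\lambda)'\big)^2\,G_{\sigma,\eta}''(\nu/\lambda)=O\big(\eta+h^2(u-u^*)^2\big).
\]
Take $h$ small enough, and take $\eta$ to be a small constant times $\eps$. Then $R''\ge0$ by \eqref{gsecond}, so $R$ has a lift of bounded size. Each summand is a perspective of $G_{\sigma,\eta}$ and has a lift of size $O(\ln(2/\eps))$.
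\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
First, we describe the feasible shares. By \eqref{inverse}, a ceiling $s_j\le\overline s_j$ and a floor $s_j\ge\underline s_j$ in nest $i$ are equivalent to
\[
e^{-\gamma_i\overline s_j}d_0\le d_j^{\gamma_i}p_i^{1-\gamma_i}
\qquad\text{and}\qquad
e^{\underline s_j}d_j\le d_0^{1/\gamma_i}p_i^{1-1/\gamma_i},
\]
respectively. Ceilings occur only when $\gamma_i\le1$, and floors only when $\gamma_i\ge1$. So each of these constraints is linear or covered by \eqref{power}. Let $\mathcal D$ be the set of $d\ge0$ with $d_0>0$ that satisfy them. The condition $d_0>0$ is imposed by $(d_0,1,e)\in\Cexp$ with $e$ free. Thus $\mathcal D$ is convex and has a lift of size $O(J)$.

Second, we describe the revenue. For $j\in\cJ_i$, put
\[
U_j:=d_j\ln\frac{d_0}{d_j}+c_id_j\ln\frac{d_0}{p_i},\qquad
R_i(d):=\sum_{j\in\cJ_i}\min_{k\in\cL_j}\{\phi_kU_j+e_{jk}d_j\}.
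\]
These functions extend continuously to $\mathcal D$. The positive points of $\mathcal D$ are exactly the achievable share vectors. At such a point $U_j=d_js_j$, so the best profit with these shares is $\sum_iR_i(d)-\ip\psi d$. Positive points exist, and by convexity they are dense in $\mathcal D$. As $d_0\to0$ we have $U_j=(1+c_i)d_j\ln d_0+O(1)$ with $1+c_i>0$, so $\sum_iR_i\to-\infty$. Therefore
\[
\Pi(\psi)=\max_{d\in\mathcal D}\Big\{\sum_iR_i(d)-\ip\psi d\Big\},
\]
and the maximum is attained. It remains to lift each $-R_i$.

In cases (a) and (b), as in Kleywegt and Shao (2021),
\[
U_j=\frac1{\gamma_i}\,d_j\ln\frac{d_0}{d_j}+\Big(1-\frac1{\gamma_i}\Big)d_j\ln\frac{p_i}{d_j}
\]
has nonnegative coefficients. So $-U_j$ needs two exponential cones, and the minimum over $k$ needs $|\cL_j|$ linear inequalities.

In case (c), drop the index $i$. The function $-R$ is the maximum of $\prod_j|\cL_j|$ functions, one for each choice of a slope $\varphi_j\in\{\phi_k:k\in\cL_j\}$ for every product. Each is $-\sum_j\varphi_jU_j$ plus a linear function. Let $\varphi_{\max}$ be the largest slope in the nest, and choose $\theta_j\in[0,1]$ with $\varphi_{\max}/\varphi_j=1+(\kappa-1)\theta_j$. Put
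\[
q_j:=\varphi_jd_j,\qquad \Phi:=\sum_jq_j,\qquad \Phi_1:=\sum_j\theta_jq_j,\qquad \Phi_0:=\Phi-\Phi_1 .
\]
Then $\varphi_{\max}\,p=\Phi+(\kappa-1)\Phi_1$. Up to a linear function of $d$,
\begin{align}
-\sum_j\varphi_jU_j&=\sum_jq_j\ln q_j+c\,\Phi\ln\big(\Phi+(\kappa-1)\Phi_1\big)-(1+c)\Phi\ln d_0\notag\\
&=\sum_j\Big(\theta_jq_j\ln\frac{q_j}{\Phi_1}+(1-\theta_j)q_j\ln\frac{q_j}{\Phi_0}\Big)+(1+c)\,\Phi\ln\frac{\Phi}{d_0}+\Phi\,g\Big(\frac{\Phi_1}{\Phi}\Big).\label{split}
\end{align}
Terms with a zero coefficient are omitted, and the identity extends to the boundary by continuity. Each logarithmic term in \eqref{split} needs one exponential cone. The last term is the perspective of the function in Lemma~\ref{lem:g}. This gives a lift of size $O(|\cJ_i|+\ln(2/\eps))$ for each choice of slopes, and the theorem follows.
\end{proof}

\end{document}
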